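# CONVEX EQUALIZATION OF QUASI-POLYNOMIAL NOISELESS BPSK PACKETS: OVERHEAD COMPRESSES OVER DELAYS BUT NOT OVER USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much redundancy a packet needs if a perfect equalizer is to be found by minimizing a convex function of its output. The model has $K$ BPSK users, a noiseless perfectly equalizable channel, and a combined channel–equalizer response of $L$ taps per user. We construct a code and a convex quartic cost that equalize exactly, with high probability, using $K\,\mathrm{polylog}(KL)$ redundant bits per user in packets of length $N=K^{O(1)}L^{O(\log\log L)}$. For one user, the peak cost of compressed training needs packets of length $\exp(L/\mathrm{polylog}\,L)$ to reach such an overhead. Conversely, any choice of codebooks and per-user convex costs needs $\Omega(K/\log N)-1$ redundant bits to be exact with average probability $1/2$. At these quasi-polynomial packet lengths, the optimal overhead is therefore $K$ up to polylogarithmic factors.

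***Index Terms*—** Semi-Blind Equalization, Compressed Training, Convex Cost Functions, Pilot Tones, Lower Bounds

## 1. INTRODUCTION

A receiver that separates $K$ users and removes $L$ taps of interference from each has $KL$ unknowns. Conventional training spends about as many known symbols. Blind and semi-blind methods replace some of these by information about the constellation. Convex costs of the equalizer output are attractive for this purpose because they have no false local minima. They were studied by Vembu, Verdú, Kennedy and Sethares [4], and they led to linear programming equalizers [5].

Yılmaz and Erdoğan [1] proposed *compressed training*, which minimizes the output peak subject to a few training equations. For one user, they showed that about $2\log_2L$ training symbols suffice, provided that the output peak equals the $\ell_1$ norm of the combined response. They developed the method in [2]. For flat multiuser channels they obtained a training length near $\log_2K$ in [3], which also discusses packet length. The identity between the two norms holds for all responses only if the packet contains every sign pattern up to negation, and this takes exponentially many symbols.

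These works concern particular costs and particular forms of training. In this article we let the transmitters use any codebooks, and we let the receiver use any convex cost of each user's equalizer output. For noiseless BPSK and exact equalization, we prove two results.

- **Overhead compresses over delays** (Theorem 4.1). An overhead of $K\,\mathrm{polylog}(KL)$ bits per user suffices with packets of length $K^{O(1)}L^{O(\log\log L)}$. For each fixed $\beta>0$, an overhead of order $KL^\beta\log^2(2K)$ suffices with polynomial packets. The cost has to change: for one user, no codebook gives the program of [1] polylogarithmic overhead unless the packet length is $\exp(L/\mathrm{polylog}\,L)$.
- **Overhead does not compress over users** (Theorem 5.1). With packets of length $N$, every such scheme needs at least $cK/\log N-1$ bits. Logarithmic overhead thus requires $N\ge\exp(cK/\log K)$. For flat channels and $K^2\le N\le e^{K/\log K}$, the bound is tight up to a constant.

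Subspace methods [6], lifted constant modulus methods [7, 8] and cumulant iterations [9] lie outside this class, and the lower bound does not apply to them. They can work with far shorter packets than our construction. Our aim is to determine what convex output costs can achieve.

The construction draws on the cubing step of Shalvi and Weinstein [9], on recursive phase recovery from higher order spectra [10], and on data-dependent pilot tones [11]. Its new ingredient is a telescoping inequality that places a whole recursion inside one convex function.

Section 2 gives the model. Section 3 describes the construction, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2. COMMUNICATION SETUP

We work with the following model.

- User $k\in\{1,\dots,K\}$ sends a word $\mathbf s^{(k)}$ drawn uniformly from a codebook $\mathcal C_k\subset\{\pm1\}^N$. The users are independent. The codebooks have **overhead** $R$ if $|\mathcal C_k|\ge2^{N-R}$ for all $k$. For example, fixing $R$ training symbols gives overhead $R$.

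- There is no noise. The output of a linear equalizer is
$$z_t(\mathbf g)=\sum_{l=1}^K\sum_{j\in J}g_{l,j}\,s^{(l)}_{t+j},\qquad t\in I=\{t:t+J\subset[1,N]\}.$$
Here $\mathbf g$ is the combined response, $J$ is a set of $L\le N$ consecutive integers containing $0$, and $j=0$ is the target delay. The perfect response $\mathbf e_k$ for user $k$ has a single nonzero entry $g_{k,0}=1$.

- Every $\mathbf g$ is realized by some equalizer. This holds in the two-branch setting of [1], where $K=1$ and $L=L_G$. Optimizing over equalizers is then the same as optimizing over $\mathbf g$.

- A **convex receiver** has a convex cost $F_k:\mathbb R^I\to\mathbb R\cup\{+\infty\}$ for each user. The costs may depend on all the codebooks, but not on the channel or the transmitted words. The receiver is **exact** for user $k$ if $\mathbf e_k$ is the unique minimizer of $F_k(\mathbf z(\mathbf g))$.

Infinite values encode constraints. The program of [1], with training positions $T\subset I$, is the special case
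$$\textit{Setting I:}\qquad\text{minimize }\|\mathbf z\|_\infty\quad\text{subject to }z_t=s^{(k)}_t,\ t\in T.$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Logarithms are natural unless a base is shown.

## 3. COMPRESSED TONE EQUALIZATION

A few pilot tones give the receiver a reference on a narrow set of frequencies. Because BPSK has negative kurtosis, the fourth power of a filtered output can pass a weaker reference to all sums of three such frequencies. After $Q$ stages the reference covers all sums of $3^Q$ tones. We choose the tones so that these sums fill the spectrum.

**Parameters.** Let $L\ge2$, and let $Q\ge1$ be an integer with $q=3^Q\le6\log_2L$. Put
$$M=KL^Q,\quad d=\lceil(4L)^{2/q}\rceil,\quad P=d^q,\quad\varepsilon=\frac1{120P^2},$$
$$\lambda=\varepsilon^{2Q},\quad\delta=\frac{\lambda}{C_0KL},\quad n=\lceil P^5/\delta\rceil,\quad B=n^5.$$
The absolute constant $C_0\ge4$ is fixed in the proof of Theorem 4.1. The constants in error terms $O(\delta)$ do not depend on it. Note that $16L^2\le P\le16L^8$ and $n=M^{O(1)}$.

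**Bands.** For a function $A$ on $\mathbb R/\mathbb Z$, the corresponding lower case letter denotes its coefficients, $a(t)=\int A(\theta)e^{2\pi it\theta}d\theta$. Define subsets of $\mathbb Z_P$ by
$$T_0=\{\pm ad^{\,b}:0\le a<d,\ 0\le b<q\},\qquad T_{r+1}=T_r+T_r+T_r.$$
These sets are symmetric and increasing. Expansion in base $d$ shows that $T_Q=\mathbb Z_P$.

Let $\Delta(\theta)=(1-P|\theta|)_+$ and $A_r(\theta)=\sum_{u\in T_r}\Delta(\theta-u/P)$. All $P$ translates of $\Delta$ sum to one, so
$$0\le A_0\le A_1\le\dots\le A_Q\equiv1.$$

**Block cost.** For $0\le r<Q$, define the even functions
$$W_r=A_r+\varepsilon A_{r+1},\qquad Y_r=W_r\big(3\|w_r\|_2^2W_r-2\,W_r*W_r*W_r\big),$$
$$V=A_0-\lambda-\frac1{24}\sum_{r<Q}\varepsilon^{2r}Y_r.\tag{1}$$
For $\mathbf x=(x_t)_{|t|\le n}$, let
$$f(\mathbf x)=\frac1{96}\sum_{r<Q}\varepsilon^{2r}\Big(\sum_{|t|\le n}w_r(t)x_t\Big)^4+\frac1{2(2n+1)}\sum_{|t|,|t'|\le n}v(t-t')x_tx_{t'}.\tag{2}$$
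Lemma 4.2 shows that $f$ is convex.

**Tones.** Lemma 4.3 supplies frequencies $\theta_1,\dots,\theta_H$ and weights $\alpha_h\ge0$, with $\sum_h\alpha_h\le1$, such that
$$\Big|a_0(j)-\sum_h\alpha_h\cos(2\pi\theta_hj)\Big|\le\delta\qquad(|j|\le L).\tag{3}$$

**Packet and codebooks.** The packet contains $B$ blocks of length $2n+1$, centered at $t_1,\dots,t_B$. For each pair $(k,h)$ it also contains two segments of length $n^2$. Each piece is padded by $L$ positions on both sides, and the padded pieces are disjoint.

If the segments of $(k,h)$ begin after positions $\tau$ and $\tau'$, set
$$X_{k,h}(\mathbf x)=\frac1{\sqrt2\,n}\sum_{t=1}^{n^2}(x_{\tau+t}+x_{\tau'+t})e^{-2\pi i\theta_ht}.$$
Lemma 4.3 also supplies complex targets $\gamma_h$ with $|\gamma_h|\ge1/2$. The codebook of user $l$ is
$$\mathcal C_l=\big\{\mathbf s\in\{\pm1\}^N:\ |X_{k,h}(\mathbf s)-\gamma_h1_{k=l}|\le\delta\ \text{ for all }k,h\big\}.\tag{4}$$
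Thus only $KH$ complex sums are constrained. All positions outside the segments, including the padding, carry free data.

**Receiver.** For user $k$ we solve
$$\textit{Setting II:}\qquad\begin{array}{ll}\text{minimize}&\displaystyle\frac1B\sum_{b=1}^Bf\big((z_{t_b+t})_{|t|\le n}\big)-\sum_{h=1}^H\alpha_h\,\mathrm{Re}\,\frac{X_{k,h}(\mathbf z)}{\gamma_h}\\[3mm]\text{subject to}&\|\mathbf z\|_\infty\le1.\end{array}$$

## 4. ANALYSIS OF THE PROPOSED APPROACH

**Theorem 4.1.** *Let $K\ge1$ and $L\ge2$. Let $Q\ge1$ be an integer with $q=3^Q\le6\log_2L$, and put $M=KL^Q$. For every $N\ge M^C$, the codebooks (4) have overhead*
$$R\le CK\,qL^{2/q}\,\frac{\log^2M}{\log L}.\tag{5}$$
*Setting II is convex, and with probability at least $1-e^{-M}$ it is exact for all users.*

We will show that the gradient of the objective at $\mathbf e_k$ is almost $-\lambda\mathbf e_k$, and that every feasible move decreases $g_{k,0}$. The first lemma contains the telescoping inequality.

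**Lemma 4.2.** *We have $0\le V\le3$, and $f$ is convex. If $(s_t)$ are independent uniform signs and $|j|\le L$, then*
$$\mathbb E\sum_{|t|\le n}\partial_tf(\mathbf s)\,s_{t+j}=a_0(j)-\lambda1_{j=0}+O(\delta).\tag{6}$$

*Proof.* The function $P^2(\Delta*\Delta*\Delta)(x/P)$ is the centered quintic B-spline near $x=0$. It is at least $13/60$ for $|x|\le1$. Since $T_{r+1}=T_r+T_r+T_r$, it follows that
$$W_r*W_r*W_r\ge A_r*A_r*A_r\ge\frac1{5P^2}=24\varepsilon$$
wherever $A_{r+1}>0$. Elsewhere $W_r=0$.

We also have $\|w_r\|_2^2=\int W_r^2\le4$, as well as $W_r^2\le2A_r+2\varepsilon^2A_{r+1}$ and $W_r\ge\varepsilon A_{r+1}$. Hence
$$Y_r\le12W_r^2-48\varepsilon W_r\le24\,(A_r-\varepsilon^2A_{r+1}).\tag{7}$$
Multiply (7) by $\varepsilon^{2r}/24$ and sum over $r$. The right side telescopes to $A_0-\lambda$, so $V\ge0$. Since $0\le W_r\le2$, we have $Y_r\ge-32$, which gives $V\le3$.

The quadratic form in (2) is positive semidefinite because $V\ge0$. The other terms are fourth powers of linear forms with positive weights. So $f$ is convex.

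For summable $w$ and $u=\sum_tw(t)s_t$, expansion gives
$$\mathbb E[u^3s_t]=3\|w\|_2^2w(t)-2w(t)^3.$$
For the even sequence $w=w_r$, this yields
$$\mathbb E\Big[u^3\sum_tw_r(t)s_{t+j}\Big]=y_r(j).\tag{8}$$

The coefficients of $\Delta$ are $P^{-1}\mathrm{sinc}^2(t/P)$, and they sum to one. Thus $|w_r(t)|\le2\,\mathrm{sinc}^2(t/P)$. This gives $\|w_r\|_1\le2P$ and $\sum_{|t|>n}|w_r(t)|\le P^2/n$. Truncating $w_r$ to $|t|\le n$ therefore changes (8) by $O(P^5/n)=O(\delta)$.

The quadratic term contributes $(1-|j|/(2n+1))\,v(j)=v(j)+O(\delta)$ to (6). The left side of (6) is therefore
$$\frac1{24}\sum_{r<Q}\varepsilon^{2r}y_r(j)+v(j)+O(\delta),$$
and (1) completes the proof. ∎

**Lemma 4.3.** *There are tones satisfying (3) with $H=O(qL^{2/q}\log M/\log L)$. The targets $|\gamma_h|\ge1/2$ can be chosen so that (4) has overhead $O(KH\log M)$.*

*Proof.* Let $p=\lceil\log(1/\delta)/\log(2L)\rceil$. By Carathéodory's theorem, each measure $\Delta(\theta-u/P)\,d\theta$ has the same moments of orders $0,\dots,p$ as a nonnegative measure on $p+1$ points of its support. Take these points and masses, over all $u\in T_0$, as the $\theta_h$ and $\alpha_h$. Their total mass is $\int A_0\le1$.

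On each support, $|2\pi j(\theta-u/P)|\le1/(2L)$. Taylor expansion of $e^{2\pi ij\theta}$ to order $p$ bounds the error in (3) by $2(2L)^{-p-1}\le\delta$. The number of tones is at most $2qd(p+1)$, which has the stated order.

Now evaluate $X=X_{k,h}$ on uniform signs. Its law does not depend on $k$, and it satisfies $\mathbb E|X|^2=1$ and $\mathbb E|X|^4\le3$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P(1/2\le|X|\le4)\ge3/16-1/16.$$
Divide this annulus into $O(\delta^{-2})$ cells of diameter at most $\delta$, and choose $\gamma_h$ in the most probable cell. Then $\mathbb P(|X-\gamma_h|\le\delta)\ge c\delta^2$.

For the target zero, write $X=X'+X''$ according to the two segments. The variables $X'$ and $-X''$ are independent and identically distributed, and $\mathbb P(|X'|\le1)\ge1/2$. Divide the unit disc into $O(\delta^{-2})$ cells of diameter at most $\delta$. By Cauchy–Schwarz, $X'$ and $-X''$ lie in the same cell with probability at least $c\delta^2$. So $\mathbb P(|X|\le\delta)\ge c\delta^2$.

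The $KH$ conditions in (4) involve disjoint positions. Hence $|\mathcal C_l|\ge2^N(c\delta^2)^{KH}$, and $\log(1/\delta)=O(\log M)$. ∎

*Proof of Theorem 4.1.* The pieces occupy $M^{O(1)}$ positions. Lemma 4.3 gives (5), and Lemma 4.2 gives convexity. It remains to prove exactness. Let $\Phi_k(\mathbf g)$ be the objective of Setting II.

*The gradient.* At $\mathbf g=\mathbf e_k$, the derivative of the $b$-th block cost with respect to $g_{l,j}$ is
$$\sum_{|t|\le n}\partial_tf\big(\mathbf s^{(k)}_{t_b+\cdot}\big)\,s^{(l)}_{t_b+t+j}.$$
These variables are independent over $b$. They are bounded by $P^4+3(2n+1)\le10n$. Their mean is given by (6) if $l=k$, and is zero otherwise. By Hoeffding's inequality, their average is within $\delta$ of its mean, except with probability $2e^{-n}$.

Hoeffding's inequality gives the same failure bound for each of the inequalities
$$\Big|\frac1B\sum_bs^{(l)}_{t_b+j}\,s^{(l')}_{t_b+j'}\Big|\le\delta,\qquad(l,j)\ne(l',j').\tag{9}$$
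All these events hold together with probability at least $1-4K^2L^2e^{-n}\ge1-e^{-M}$. Assume from now on that they do.

A shift by $j$ multiplies a tone by a phase, apart from at most $4L$ boundary terms:
$$X_{k,h}(\mathbf s^{(l)}_{\cdot+j})=e^{2\pi i\theta_hj}X_{k,h}(\mathbf s^{(l)})+O(L/n).$$
By (3) and (4), the derivative of the tone sum with respect to $g_{l,j}$ is $a_0(j)1_{l=k}+O(\delta)$. This cancels the term $a_0$ in (6). Therefore
$$\|\nabla\Phi_k(\mathbf e_k)+\lambda\mathbf e_k\|_\infty\le C_1\delta\tag{10}$$
for an absolute constant $C_1$ that does not depend on $C_0$.

*Feasible directions.* Let $\mathbf g=\mathbf e_k+\mathbf u$ be feasible. Then
$$\psi_b=1-s^{(k)}_{t_b}z_{t_b}(\mathbf g)=-s^{(k)}_{t_b}z_{t_b}(\mathbf u)\ge0.$$
By (9), the average of $\psi_b\,s^{(k)}_{t_b}s^{(l)}_{t_b+j}$ over $b$ is within $\delta\|\mathbf u\|_1$ of $-u_{l,j}$. Its modulus is at most the average of $\psi_b$, which is the case $(l,j)=(k,0)$. Hence
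$$\|\mathbf u\|_\infty\le-u_{k,0}+2\delta KL\|\mathbf u\|_\infty.$$
Since $2\delta KL\le1/2$, we get $-u_{k,0}\ge\|\mathbf u\|_\infty/2$.

*Uniqueness.* Take $C_0\ge4C_1$. Convexity and (10) give
$$\Phi_k(\mathbf g)-\Phi_k(\mathbf e_k)\ge-\lambda u_{k,0}-C_1\delta KL\|\mathbf u\|_\infty\ge\frac\lambda4\|\mathbf u\|_\infty.$$
So $\mathbf e_k$ is the unique minimizer. ∎

For the largest admissible $Q$ we have $L^{2/q}\le2$, and (5) becomes $R=O(K\log^2M)$. For one user this reads
$$R=O\big((\log L\,\log\log L)^2\big)\quad\text{with}\quad N=L^{O(\log\log L)}.$$
A fixed $Q$ with $2/3^Q<\beta$ gives polynomial packets and overhead of order $KL^\beta\log^2(2K)$. When $L$ is too small to admit this $Q$, use the largest admissible one.

For one user, removing the failing codewords costs at most one more bit. The receiver is then exact for every codeword and every channel allowed in Section 2.

We next show that coding alone cannot give Setting I these properties. The proof uses the interpolation certificate of Fuchs [12].

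**Proposition 4.4.** *Let $K=1$ and $L\ge2$. Suppose that Setting I, with any training pattern and any codebook of overhead $R$, is exact with probability at least $1/2$. Then*
$$L-1\le18R^2\,(R+1+2\log N).$$

*Proof.* Let $m=|T|$. Then $m\le R$. Also $m\ge1$, since otherwise $\mathbf g=0$ is optimal.

Put $\mathbf x_t=(s_{t+j})_{j\in J\setminus\{0\}}$. For a uniform word and $t\ne t'$, the products $s_{t+j}s_{t'+j}$ are independent signs, because the pairs $\{t+j,t'+j\}$ form a forest. By Hoeffding's inequality,
$$|\langle\mathbf x_t,\mathbf x_{t'}\rangle|\le\frac{L-1}{3m}\quad\text{for all distinct }t,t'\in I,$$
except with probability $N^2e^{-(L-1)/(18m^2)}$.

When these bounds hold, diagonal dominance gives coefficients $|c_t|\le3/2$ for which $\sum_{t\in T}c_t\mathbf x_t/(L-1)$ satisfies the training equations. This response has no tap at $j=0$, and its outputs outside $T$ have modulus at most $1/2$. It is therefore a second minimizer.

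The words on which Setting I is exact have uniform probability at least $2^{-R-1}$. Thus $2^{-R-1}\le N^2e^{-(L-1)/(18R^2)}$, which gives the claim. ∎

## 5. ANALYSIS OF ARBITRARY CONVEX RECEIVERS

**Theorem 5.1.** *Let $K,L\ge1$ and $N\ge\max(L,2)$. Consider any codebooks of overhead $R$ and any convex receiver as in Section 2. If the probability of exactness, averaged over the users, is at least $1/2$, then*
$$R+1\ge cK/\log N.$$

Averaging over users is necessary. A single user can be favored cheaply if all the others null its pilot tones.

We show that the span of the interfering words meets a sublevel set of the cost, in the spirit of Gordon's escape theorem [13]. The difficulty is that the codebooks are arbitrary. They may have exact nulls, or directions that only a few users excite.

We use two published facts.

**(F1)** (Matrix Bernstein inequality [14, Theorem 6.1.1].) Let $v_1,\dots,v_K\in\mathbb R^p$ be independent, with $\|v_l\|^2\le a$ and $K^{-1}\sum_l\mathbb Ev_lv_l^T\preceq\mathrm{Id}$. Then
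$$\mathbb E\Big\|\frac1K\sum_l(v_lv_l^T-\mathbb Ev_lv_l^T)\Big\|\le C\Big(\sqrt{\frac{a\log2p}K}+\frac{a\log2p}K\Big).$$

**(F2)** (Majorizing measures [15], together with [16, Theorems 3.2 and 5.5].) Call a random vector $\zeta$ *subgaussian* if $\mathbb Ee^{\langle b,\zeta\rangle}\le e^{\|b\|^2/2}$ for all $b$. Let $\mathcal T$ lie in the ball of radius $3$. Put $w=\mathbb E\sup_{b\in\mathcal T}\langle b,G\rangle$, where $G$ is a standard Gaussian vector. For independent subgaussian $\zeta_1,\dots,\zeta_K$,
$$\mathbb E\sup_{b\in\mathcal T}|\langle b,\zeta_1\rangle|\le C(w+1),$$
$$\mathbb E\sup_{b\in\mathcal T}\Big|\frac1K\sum_l\big(\langle b,\zeta_l\rangle^2-\mathbb E\langle b,\zeta_l\rangle^2\big)\Big|\le C\Big(\frac{w+1}{\sqrt K}+\frac{w^2}K\Big).$$

Let $\mu$ be the uniform law on $\Omega=\{\pm1\}^I$. The next lemma records the consequences of small overhead. Part (iii) is a form of Marton's coupling inequality [17].

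**Lemma 5.2.** *Let $x$ have a law $\pi\le e^a\mu$. Put $m_t=\mathbb E[x_t\mid x_{t'},\,t'<t]$ and $\xi=x-m$.*

*(i) $\mathbb E\|m\|^2\le2a$, and $\xi$ is subgaussian.*

*(ii) $\mathbb Exx^T$ has at most $100a$ eigenvalues in $[0,1/2]$.*

*(iii) There is a coupling with $y\sim\mu$ such that $\mathbb E\|y-\mathbb E[x\mid y]\|^2\le8a$.*

*Proof.* (i) The chain rule and Pinsker's inequality give $\frac12\sum_t\mathbb Em_t^2\le\mathrm{KL}(\pi\|\mu)\le a$. The $\xi_t$ are martingale differences whose conditional ranges have length at most $2$. Hoeffding's lemma shows that $\xi$ is subgaussian.

(ii) Let $\Pi$ project onto the corresponding eigenspaces, and let $r$ be its rank. Since $\mathbb E\xi\xi^T=\mathrm{diag}(1-\mathbb Em_t^2)$,
$$\sqrt r-\sqrt{2a}\le(\mathbb E\|\Pi\xi\|^2)^{1/2}\le\sqrt{r/2}+\sqrt{2a}.$$
This gives $r\le100a$.

(iii) Take independent $u_t$ uniform on $[-1,1]$. Put $y_t=\mathrm{sign}(u_t)$ and, successively, $x_t=\mathrm{sign}(u_t+m_t)$. Then $x\sim\pi$. Given $y$ and the earlier $u_{t'}$, the probability that $x_t\ne y_t$ is at most $|m_t|$. So $|y_t-\mathbb E[x_t\mid y]|\le2\,\mathbb E[\,|m_t|\mid y\,]$. Square, sum and apply (i). ∎

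Put $D=R+1$. Let $x_l$ be the restriction of $\mathbf s^{(l)}$ to $I$, and let $\nu_l\le2^R\mu$ be its law.

We write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the law and expectation of a pair $(l,x)$, where $l$ is uniform and $x\sim\nu_l$. The decomposition $x=m+\xi$ is taken with respect to $\nu_l$, so $m$ and $\xi$ are functions of the pair. Off the support of $\nu_l$ we set $m=0$.

The following reweighting controls the degenerate directions. The weights are of the type used in robust estimation of scatter [18].

**Lemma 5.3.** *Let $D_1=10300D$ and $\sigma>0$. There is a weight $\omega(l,x)\in[0,1]$ with $\bar{\mathbb P}(\omega<1)\le1/100$ and the following property. If $\Sigma=\bar{\mathbb E}[\omega xx^T]$ and $\Pi$ projects onto its eigenspaces with eigenvalues at most $1/8$, then*
$$\omega\,\big(\|(\Sigma+\sigma)^{-1/2}\Pi x\|^2+\|m\|^2\big)\le D_1\quad\text{for every }(l,x).\tag{11}$$

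*Proof.* Fix a continuous $\chi$ on $[0,\infty)$ with $1_{[0,1/8]}\le\chi\le1_{[0,1/4]}$. Let $\mathcal W$ be the compact convex set of weights with $\bar{\mathbb E}\omega\ge1/2$. For $\omega\in\mathcal W$, with its matrix $\Sigma$, define
$$\phi_\omega=1+\|m\|^2+x^T\chi(\Sigma)(\Sigma+\sigma)^{-1}x.$$

The law of $x$ reweighted by $\omega$ is at most $e^D\mu$, and its second moment matrix is $\Sigma/\bar{\mathbb E}\omega$. By Lemma 5.2(ii), $\Sigma$ has at most $100D$ eigenvalues in $[0,1/4]$. Hence
$$\bar{\mathbb E}[\omega\phi_\omega]\le1+2D+\mathrm{tr}\,\chi(\Sigma)\le103D.$$

Let $t(\omega)$ be the least $t\ge D_1$ with $\bar{\mathbb E}\min(1,t/\phi_\omega)\ge1/2$. This expectation increases strictly in $t$ until it reaches $1$, so $t(\omega)$ is continuous. By Brouwer's theorem, the map $\omega\mapsto\min(1,t(\omega)/\phi_\omega)$ has a fixed point in $\mathcal W$.

At the fixed point, $\omega\phi_\omega=t(\omega)$ wherever $\omega<1$. Thus $\bar{\mathbb P}(\omega<1)\le103D/D_1=1/100$. In particular $\bar{\mathbb E}\omega>1/2$, which forces $t(\omega)=D_1$. So $\omega\phi_\omega\le D_1$, and (11) follows. ∎

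*Proof of Theorem 5.1.* Put $\rho=\sqrt{D\log N/K}$. We may assume $\rho\le1$, and we show that $\rho\ge c$.

*Step 1: separation.* At least $K/3$ users have exactness probability at least $1/4$. For such a user $k$, let $\tau_k$ be the least value with $\nu_k(F_k\le\tau_k)\ge1/8$. Put $\mathcal A_k=\{x\in\Omega:F_k(x)\le\tau_k\}$.

Since $\nu_k(F_k<\tau_k)<1/8$, with probability at least $1/8$ the receiver is exact for $k$ and $F_k(x_k)\ge\tau_k$. Every vector in $\mathrm{span}\{x_l:l\ne k\}$ is the output of a response different from $\mathbf e_k$. On this event, therefore, $F_k>\tau_k$ on the span. By convexity, the span is disjoint from $\mathrm{conv}\,\mathcal A_k$. So there is $b\ne0$ with
$$\langle b,x_l\rangle=0\quad(l\ne k),\qquad\langle b,x\rangle\ge\eta\|b\|\quad(x\in\mathcal A_k).\tag{12}$$
There are finitely many users and outcomes, so one deterministic $\eta>0$ works for all of them.

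*Step 2: normalization.* Apply Lemma 5.3 with $\sigma=\eta^2/(16K)$. At most $16K/100$ users have $\nu_k(\omega(k,\cdot)<1)>1/16$. We can therefore fix a user $k$ from Step 1 for which
$$\mathcal A=\{x\in\mathcal A_k:\omega(k,x)=1\}\quad\text{satisfies}\quad\nu_k(\mathcal A)\ge1/16.$$

A vector satisfying (12) has $b^T\Sigma b\ge\sigma\|b\|^2$. After scaling, it belongs to the deterministic set
$$\mathcal B=\{b:\ b^T\Sigma b=1,\ \ \sigma\|b\|^2\le1,\ \ \langle b,x\rangle\ge0\text{ on }\mathcal A\}.$$
Thus
$$\mathbb P\big(\text{some }b\in\mathcal B\text{ is orthogonal to all }x_l,\ l\ne k\big)\ge1/8.\tag{13}$$

*Step 3: width.* For $b\in\mathcal B$, put $b'=b-\Pi b$ and $b''=(\Sigma+\sigma)^{1/2}\Pi b$. Then $\|b'\|^2\le8$ and $\|b''\|^2\le2$. For $x\in\mathcal A$, (11) gives
$$-\langle b',x\rangle\le\langle\Pi b,x\rangle\le\sqrt{2D_1}.$$

Apply Lemma 5.2(iii) to $\nu_k(\cdot\mid\mathcal A)\le e^{3D}\mu$. Since $\mathbb E[x\mid y]\in\mathrm{conv}\,\mathcal A$,
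$$\mathbb E_{y\sim\mu}\sup_{b\in\mathcal B}\langle b',-y\rangle\le\sqrt{2D_1}+\sqrt8\sqrt{24D}\le C\sqrt D.$$
The contraction principle bounds a Gaussian average by $\mathbb E\|G\|_\infty$ times the corresponding sign average. So $\mathcal T=\{b':b\in\mathcal B\}$ has Gaussian width
$$w\le C\sqrt{D\log N}.\tag{14}$$

*Step 4: uniform laws of large numbers.* Write $\sqrt\omega\,\langle b,x\rangle=U_b+Z_b$, where
$$U_b=\langle(b'',b'),v\rangle,\qquad v=\sqrt\omega\,\big((\Sigma+\sigma)^{-1/2}\Pi x,\ m\big),\qquad Z_b=\sqrt\omega\,\langle b',\xi\rangle.$$
By (11), $\|v\|^2\le D_1$ and $U_b^2\le10D_1$. We also have $\bar{\mathbb E}(U_b+Z_b)^2=1$ and $\bar{\mathbb E}Z_b^4\le C$. Consequently $\bar{\mathbb E}U_b^2\le C$.

Let $\hat{\mathbb E}$ denote the average over the $K$ observed pairs $(l,x_l)$. Its expectation is $\bar{\mathbb E}$. We claim that
$$\mathbb E\sup_{b\in\mathcal B}|\hat{\mathbb E}\Psi_b-\bar{\mathbb E}\Psi_b|\le C\rho\qquad\text{for }\Psi_b=U_b^2,\quad Z_b^2,\quad|U_b+Z_b|.\tag{15}$$

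For $U_b^2$, put $S=\mathrm{Id}+\bar{\mathbb E}vv^T$ and apply (F1) to the vectors $S^{-1/2}v$. This suffices because $\|S^{1/2}(b'',b')\|^2\le10+\bar{\mathbb E}U_b^2\le C$.

For $Z_b^2$, take fresh independent signs $\epsilon_l$. Let $\zeta_l=\epsilon_l\sqrt\omega\,\xi$, evaluated at $(l,x_l)$. These vectors are subgaussian, by Lemma 5.2(i) and the inequality $\cosh(\sqrt\omega\,a)\le\cosh a$. Apply (F2) and (14).

For $|U_b+Z_b|$, symmetrization and contraction give the bound
$$4\,\mathbb E\sup_{b\in\mathcal B}\Big|\frac1K\sum_l\epsilon_l\,(U_b+Z_b)(l,x_l)\Big|.$$
The $U_b$ part of this expectation is at most $\sqrt{10D_1/K}$, by Cauchy–Schwarz. The $Z_b$ part is at most $C(w+1)/\sqrt K$, by (F2) applied to the subgaussian vector $K^{-1/2}\sum_l\zeta_l$. This proves (15).

*Step 5: conclusion.* By Markov's inequality, all three suprema in (15) are at most $C\rho$ with probability greater than $7/8$. By (13), some such outcome also has a vector $b\in\mathcal B$ with $U_b+Z_b=0$ at every $l\ne k$.

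At $l=k$ we have $U_b^2\le10D_1$ and $Z_b^2\le K\,\hat{\mathbb E}Z_b^2\le CK$. It follows that $\hat{\mathbb E}|U_b+Z_b|\le C\rho$ and $\hat{\mathbb E}(U_b^2-Z_b^2)\le C\rho$. The same bounds then hold for $\bar{\mathbb E}$.

Using norms with respect to $\bar{\mathbb P}$, Hölder's inequality gives
$$\begin{aligned}1&=\bar{\mathbb E}(U_b^2-Z_b^2)+2\,\bar{\mathbb E}[Z_b(U_b+Z_b)]\\&\le C\rho+2\|Z_b\|_4\,\|U_b+Z_b\|_1^{1/2}\|U_b+Z_b\|_2^{1/2}\le C\sqrt\rho.\end{aligned}$$
Hence $\rho\ge c$. ∎

Let $R^*(K,L,N)$ be the least overhead for which some codebooks and some convex receiver have average exactness probability at least $1/2$. Theorems 4.1 and 5.1 combine as follows.

**Corollary 5.4.** *Let $L\ge2$ and $M=KL^{\lfloor\log_3(6\log_2L)\rfloor}$. In the model of Section 2, for every $N\ge M^C$,*
$$\frac{cK}{\log N}\le R^*(K,L,N)+1\le CK\log^2M.$$
*If $N$ is also at most quasi-polynomial in $KL$, then $R^*+1$ equals $K$ up to factors polylogarithmic in $KL$.*

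For flat channels, compressed training itself attains the lower bound. The argument is a standard estimate for random sign polytopes (compare [19]), which we include for completeness.

**Proposition 5.5.** *Let $L=1$, let $K$ be large, and let $K^2\le N\le e^{K/\log K}$. Then $R^*=\Theta(K/\log N)$, and Setting I attains this order.*

*Proof.* Use $p=\lceil CK/\log N\rceil$ training symbols. Then $C\log K\le p\le N/2$. Let $r_{kl}$ be the normalized correlations of the training words. By the Hoeffding and Bernstein inequalities, random training words satisfy, with positive probability,
$$|r_{kl}|\le\tfrac12\quad(l\ne k),\qquad\sum_{l\ne k}r_{kl}^2\le\frac{2K}p\le\tfrac14\log N\quad\text{for all }k.$$
Fix such words and a user $k$, and put $r=(r_{kl})_{l\ne k}$. At data positions, the vectors $u_t=(s^{(k)}_ts^{(l)}_t)_{l\ne k}$ are independent and uniform.

The optimal peak is $1$. Suppose that $\mathbf g\ne\mathbf e_k$ is optimal, and put $a=(g_{l,0})_{l\ne k}$. The training equations give $g_{k,0}+\langle a,r\rangle=1$, so $a\ne0$. The peak bound gives $g_{k,0}+\langle a,u_t\rangle\le1$. Thus the half-space $\mathcal H=\{u:\langle a,u-r\rangle>0\}$ contains no data vector $u_t$.

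Under the product law on signs with mean $r$, the variable $\langle a,u-r\rangle$ is centered and has bounded kurtosis. So this law gives $\mathcal H$ mass at least $c$. By Cauchy–Schwarz, the uniform mass of $\mathcal H$ is at least $c^2\prod_{l\ne k}(1+r_{kl}^2)^{-1}\ge c^2N^{-1/4}$.

The $\epsilon$-net theorem [20] states that $m\ge\max(K,8/\epsilon)$ independent samples in $\mathbb R^{K-1}$ miss some half-space of mass greater than $\epsilon$ with probability at most $2(2em/K)^K2^{-\epsilon m/2}$. Here $m\ge N/2$, $\epsilon$ has order $N^{-1/4}$, and $K\le\sqrt N$. The failure probability therefore tends to zero. Theorem 5.1 gives the matching lower bound. ∎

## 6. CONCLUSION

For noiseless BPSK and packets of suitable quasi-polynomial length, convex output costs reduce the overhead from order $KL$ to order $K$, up to polylogarithmic factors, and no codebook or cost reduces it further. With one user, this gives polylogarithmic overhead without the exponentially long packets that the peak cost requires. With many users on a flat channel, the peak cost is already optimal up to a constant in the range of Proposition 5.5.

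The construction is not a practical receiver. The exponent in its packet length is large, its margin $\lambda$ is small, and we have not analyzed noise. The lower bound concerns exact recovery with a separate cost for each user. We leave open whether polynomial packets permit polylogarithmic overhead for one user, and whether a joint convex cost of all users' outputs can avoid the factor $K$.

## 7. REFERENCES

[1] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization," *Proc. IEEE ICASSP*, 2016.

[2] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization: Algorithms and analysis," *IEEE Trans. Communications*, 2017.

[3] B. B. Yılmaz and A. T. Erdoğan, "Compressed training based massive MIMO," *IEEE Trans. Signal Processing*, 2019.

[4] S. Vembu, S. Verdú, R. Kennedy and W. Sethares, "Convex cost functions in blind equalization," *IEEE Trans. Signal Processing*, vol. 42, 1994.

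[5] Z. Ding and Z.-Q. Luo, "A fast linear programming algorithm for blind equalization," *IEEE Trans. Communications*, vol. 48, 2000.

[6] G. Xu, H. Liu, L. Tong and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Processing*, vol. 43, 1995.

[7] A. J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[8] H.-D. Han, Z. Ding and M. Zia, "A convex relaxation approach to higher-order statistical approaches to signal recovery," arXiv:1606.04794, 2016.

[9] O. Shalvi and E. Weinstein, "Super-exponential methods for blind deconvolution," *IEEE Trans. Information Theory*, vol. 39, 1993.

[10] K. S. Lii and M. Rosenblatt, "Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes," *Annals of Statistics*, vol. 10, 1982.

[11] M. Ghogho, D. McLernon, E. Alameda-Hernandez and A. Swami, "Channel estimation and symbol detection for block transmission using data-dependent superimposed training," *IEEE Signal Processing Letters*, vol. 12, 2005.

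[12] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Information Theory*, vol. 50, 2004.

[13] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, Springer, 1988.

[14] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[16] S. Dirksen, "Tail bounds via generic chaining," *Electronic Journal of Probability*, vol. 20, 2015; arXiv:1309.3522.

[17] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geometric and Functional Analysis*, vol. 6, 1996.

[18] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Annals of Statistics*, vol. 4, 1976.

[19] A. Giannopoulos and M. Hartzoulaki, "Random spaces generated by vertices of the cube," *Discrete and Computational Geometry*, vol. 28, 2002.

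[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.
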